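# A SHORT PROOF OF SINGH'S EMPIRICAL BAYES RATES IN NONCONTINUOUS LEBESGUE EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

An observation has Lebesgue density $u(x)C(\omega)e^{\omega x}$, and $\omega$ is to be estimated under squared error loss. The function $u$ is positive on a right half-line or on the whole line, and need not be continuous. The prior $G$ is unknown and is supported in a known interval $[\alpha,\beta]$. For each $\gamma\in[0,2)$, Singh (1976) constructed an empirical Bayes estimator and gave conditions under which its excess risk satisfies
$$c_1n^{-4/(4+3\gamma)}\le R_n-R(G)\le c_2n^{-2\gamma/(4+3\gamma)} .$$

Both inequalities are derived here from one elementary second moment lemma, under weaker conditions. The upper bound needs only one integrability condition. The lower bound, for large $n$, needs only that $u$ be bounded away from zero on some interval and that $G$ not be degenerate at $\beta$. At $\gamma=0$ the bandwidth is constant and, as in the original proof, must be small relative to that interval.

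*Key words and phrases.* Empirical Bayes, excess risk, rates of convergence, change of measure.

## 1. Introduction.

An empirical Bayes (EB) procedure, in the sense of Robbins [9], uses data from $n$ earlier problems to imitate the Bayes rule against an unknown prior. Its quality is measured by how fast its risk $R_n$ approaches the Bayes risk $R(G)$. For the natural parameter of a Lebesgue exponential family, Singh [10] obtained rates arbitrarily near $n^{-2/5}$ without any smoothness of the density. His Theorem 4.1 bounds the excess risk of his estimator from above, and his Theorem 5.1 bounds it from below at degenerate priors. Faster rates were later reached with other estimators (Singh [12]; Li, Gupta and Liese [7]). For minimax lower bounds see [7] and Polyanskiy and Wu [8].

The two theorems of [10] are proved by separate tail estimates. The upper bound integrates Bernstein's inequality, which is applied after bounding a variance from both sides. A boundedness assumption enters at this point. The lower bound invokes a converse exponential inequality for sums of independent variables. I know of no other published proof of these theorems. The nearest available shortcut is the inequality for truncated ratios of Singh [11] and Datta [3]. After logarithms are converted to ratios, it can replace the Bernstein step, but it leaves the argument for the lower bound as it was.

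The purpose of this note is to obtain both theorems from a single variance calculation, Lemma 4.1. That lemma is a logarithmic relative of the Singh–Datta inequality, and the idea of letting truncation control a random denominator is theirs. On the logarithmic scale it comes down to $e^s\ge1+s$. The main point is that the lemma holds for sampling densities outside the model, and therefore yields the *lower* bound too. Raising the density slightly on one cell must shift the estimator, while the law of the sample changes too little for the estimator to have been very accurate beforehand. This use of the Cauchy–Schwarz inequality goes back to Hammersley [5] and Chapman and Robbins [2]. Its closest form is the constrained risk inequality of Brown and Low [1]; see also Duchi and Ruan [4].

The proofs of the two theorems below use none of the results just cited, no exponential tail bound, no limit theorem and no lower bound on a variance.

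The model is that of [10]. Let $\mu$ have Lebesgue density $u$, and put $C(\omega)=(\int e^{\omega x}\,d\mu(x))^{-1}$. Let $[\alpha,\beta]$ be a bounded interval on which $C>0$, let $c=|\alpha|\vee|\beta|$, and let $\mathscr G$ be the class of priors on $[\alpha,\beta]$. The function $C$ is bounded on $[\alpha,\beta]$, because $e^{\omega x}\ge e^{\alpha x}\wedge e^{\beta x}$ there. Given $\omega\sim G\in\mathscr G$, the observation $X$ has $\mu$-density $C(\omega)e^{\omega x}$. Its marginal $\mu$-density is
$$f(x)=\int C(\omega)e^{\omega x}\,dG(\omega), \tag{1.1}$$
which is positive and smooth on the whole line. The Bayes estimator is the posterior mean $\psi_G=(\log f)'$, and differentiation under the integral shows that $\psi_G'$ is the posterior variance. Hence
$$\alpha\le\psi_G\le\beta,\qquad 0\le\psi_G'\le c^2 . \tag{1.2}$$

## 2. The empirical Bayes problem.

The past observations $X_1,\dots,X_n$ are i.i.d. with $\mu$-density $f$, and are independent of the present pair $(X,\omega)$. An EB estimator $\psi_n(X)$ may depend on them, and its risk is $R_n=E(\psi_n(X)-\omega)^2$. The conditional mean of $\omega$ given all the observations is $\psi_G(X)$. Thus, for bounded $\psi_n$,
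$$R_n-R(G)=\int E\bigl(\psi_n(x)-\psi_G(x)\bigr)^2f(x)\,d\mu(x). \tag{2.1}$$
As in [10], it is assumed throughout that $\{u>0\}=(a,\infty)$ for some $a\ge-\infty$. The point $x$ always lies in this set.

## 3. Singh's estimator.

Square brackets around a condition denote its indicator. For $0<h\le1$ let
$$\delta_j(y)=\frac{[y\le X_j<y+h]}{u(X_j)},\qquad \bar\delta=\frac1n\sum_{j=1}^n\delta_j .$$
The estimator is
$$\psi_n(x)=\left(\frac1h\log\frac{\bar\delta(x+h)}{\bar\delta(x)}\right)_{\alpha,\beta}, \tag{3.1}$$
where $(t)_{\alpha,\beta}=\alpha\vee(t\wedge\beta)$. The logarithm is read as $0$ if both averages vanish, and as $\pm\infty$ if just one does. For fixed $\gamma\in[0,2)$ and $b\in(0,1]$, the bandwidth is
$$h=h_n=b\,n^{-\gamma/(4+3\gamma)},\qquad\text{so that}\quad nh^3=b^3n^{4/(4+3\gamma)}. \tag{3.2}$$
This includes every bandwidth allowed in the theorems of [10].

## 4. An upper bound for $R_n-R(G)$ and the resulting rates.

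Let $u_*(x)$ be the essential infimum of $u$ on $[x,x+2h)$. Write $E_g$ for expectation when $X_1,\dots,X_n$ are i.i.d. with $\mu$-density $g$. This density need not be of the form (1.1).

**LEMMA 4.1.** *Fix $x$, and let the $\mu$-density $g$ be bounded and at least $m>0$ on $[x,x+2h)$. Put*
$$d_0=\int_x^{x+h}g(t)\,dt,\qquad d_1=\int_{x+h}^{x+2h}g(t)\,dt,\qquad q_g=\frac1h\log\frac{d_1}{d_0}.$$
*If $q_g\in[\alpha,\beta]$, then*
$$E_g\bigl(\psi_n(x)-q_g\bigr)^2\le\frac{4(1+2c)^2}{nh^3\,m\,u_*(x)} . \tag{4.1}$$

**PROOF.** We may assume $u_*(x)>0$. For $i=0,1$, the variable $V_i=\bar\delta(x+ih)/d_i$ has mean $1$, and
$$E_g(V_i-1)^2\le\frac1{nd_i^2}\int_{x+ih}^{x+(i+1)h}\frac{g(t)}{u(t)}\,dt\le\frac1{nd_iu_*(x)}\le\frac1{nhm\,u_*(x)} .$$

Let $s=h|\psi_n(x)-q_g|$, so that $s\le2c$. If $\psi_n(x)>q_g$, then $\psi_n(x)>\alpha$, so the untruncated value in (3.1) is at least $\psi_n(x)$. Hence $V_1\ge e^sV_0\ge(1+s)V_0$; this holds trivially when $V_0=0$. Rearranging gives
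$$s\le(V_1-1)+(1+s)(1-V_0).$$
If $\psi_n(x)<q_g$, the same holds with $V_0$ and $V_1$ interchanged. In every case, therefore,
$$s^2\le2(1+2c)^2\{(V_0-1)^2+(V_1-1)^2\}.$$
Take expectations and divide by $h^2$. □

Write $q(x)$ for $q_g$ when $g=f$.

**LEMMA 4.2.** $\ \psi_G(x)\le q(x)\le\psi_G(x+2h)\le\psi_G(x)+2c^2h$.

**PROOF.** We have $f(t+h)=f(t)\exp\int_t^{t+h}\psi_G$, and $\psi_G$ is nondecreasing. So for $x\le t\le x+h$,
$$e^{h\psi_G(x)}f(t)\le f(t+h)\le e^{h\psi_G(x+2h)}f(t).$$
Integration over $t$ gives the first two inequalities, and (1.2) gives the third. □

**THEOREM 4.1.** *Let $G\in\mathscr G$, and let $\psi_n$ be given by* (3.1) *and* (3.2). *Suppose that, with $h=h_{n_0}$ for some $n_0$,*
$$M=\int f^{1-\gamma/2}\,u_*^{-\gamma/2}\,d\mu<\infty . \tag{A}$$
*Then for all $n\ge1$,*
$$R_n-R(G)\le c_2\,n^{-2\gamma/(4+3\gamma)}, \tag{4.2}$$
*where $c_2$ depends only on $b,c,\gamma,n_0$ and an upper bound for $M$. If* (A) *holds for the prior with mass $\frac12$ at each of $\alpha$ and $\beta$, then* (4.2) *holds uniformly in $G\in\mathscr G$.*

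**PROOF.** By (1.2), $f\ge e^{-2c}f(x)$ on $[x,x+2h)$, and by Lemma 4.2, $q(x)\in[\alpha,\beta]$. Put $K=4(1+2c)^2e^{2c}$. Lemma 4.1 and the trivial bound $(\psi_n-q)^2\le4c^2\le K$ give, at each $x$,
$$E(\psi_n-q)^2\le K\min\{1,(nh^3fu_*)^{-1}\}\le K(nh^3fu_*)^{-\gamma/2}.$$
Decreasing $h$ can only increase $u_*$. Hence, by (2.1) and Lemma 4.2, for $n\ge n_0$,
$$R_n-R(G)\le2KM(nh^3)^{-\gamma/2}+8c^4h^2 .$$
By (3.2), both terms are constant multiples of $n^{-2\gamma/(4+3\gamma)}$. For $n<n_0$ use $R_n-R(G)\le4c^2$.

Finally, for every $G\in\mathscr G$ we have $f(x)\le(\sup_{[\alpha,\beta]}C)(e^{\alpha x}+e^{\beta x})$. This is at most a fixed multiple of the marginal density under the two-point prior, so (A) for that prior bounds $M$ uniformly. □

Theorem 4.1 of [10] reaches (4.2) under the two assumptions
$$\text{(A.0)}\quad\sup_{x>a}u^*(x)f(x)<\infty,\qquad\qquad\text{(A.1)}\quad\int f^{1-\gamma/2}\Bigl(\frac{u^*}{u_*^2}\Bigr)^{\gamma/2}d\mu<\infty,$$
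where $u^*(x)$ is the essential supremum of $u$ on $[x,x+2h)$. Since $u^*\ge u_*$, the integral in (A.1) is at least $M$. That theorem, including its uniformity in $G$, is thus contained in the present one, and (A.0) is not needed.

The examples of [10] are easily checked by writing $M=\int_a^\infty(uf)^{1-\gamma/2}(u/u_*)^{\gamma/2}\,dx$.

**EXAMPLE 4.1.** In the $N(\omega,1)$ family, $u(x)=(2\pi)^{-1/2}e^{-x^2/2}$. Here $u/u_*\le e^{2|x|+2}$ and $f\le e^{c|x|}$, so (A) holds for every $\gamma<2$.

**EXAMPLE 4.2.** Let $a=0$ and $\beta<0$, and let $u$ be nondecreasing and of polynomial growth. Then $u_*\ge u$ and $uf$ decays exponentially, so (A) holds for every $\gamma<2$. This covers the step function equal to $i+1$ on $(i,i+1]$. It also covers $u(x)=x^\tau$ for all $\tau\ge0$, without the restriction $\gamma<(1+\tau)/\tau$ imposed in [10].

## 5. A lower bound for $R_n-R(G)$ from the same lemma.

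Theorem 5.1 of [10] takes $G$ degenerate at a point of $[\alpha,\beta)$, and $u$ essentially bounded away from both $0$ and $\infty$ on an interval $(l,l+\varepsilon)$. Its proof uses the standing assumption $h_n\downarrow0$ to arrange that $h\le\varepsilon/4$. These conditions imply the ones below.

**THEOREM 5.1.** *Let $u$ have a positive essential infimum on a bounded interval $(l,l+\varepsilon)$, and let $G\in\mathscr G$ not be degenerate at $\beta$. Let $\psi_n$ be given by* (3.1) *and* (3.2), *with $2h<\varepsilon$ for large $n$ (which is automatic if $\gamma>0$). Then there is a $c_1>0$ such that*
$$R_n-R(G)\ge c_1\,n^{-4/(4+3\gamma)}\qquad\text{for all sufficiently large } n. \tag{5.1}$$

**PROOF.** Let $m>0$ be a lower bound on $(l,l+\varepsilon)$ both for $f$ and, almost everywhere, for $u$. Choose an interval $J$ of length $|J|>0$ such that $[x,x+2h]\subset(l,l+\varepsilon)$ for all $x\in J$ and all large $n$. Put
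$$v=\kappa\,(nh^3)^{-1/2},\qquad \kappa=\sqrt{32}\,(1+2c)/m .$$
Then $v\to0$. Also $\psi_G(l+\varepsilon)<\beta$, since $G$ is not degenerate at $\beta$. Take $n$ so large that $e^v\le2$ and $\psi_G(l+\varepsilon)+v\le\beta$. Then $w=e^{hv}-1$ satisfies $w\le1$ and $w\le2hv$.

Fix $x\in J$, and let $p(x)$ be the probability that $x+h\le X_1<x+2h$. Raise the density on this cell by setting
$$g(t)=f(t)\,\frac{1+w\,[x+h\le t<x+2h]}{1+w\,p(x)} .$$
This is a $\mu$-density, and $g\ge m/2$ on $[x,x+2h)$. The ratio $d_1/d_0$ has been multiplied by $e^{hv}$, so $q_g=q(x)+v$. This lies in $[\alpha,\beta]$ by Lemma 4.2 and the choice of $n$. Lemma 4.1 now gives
$$E_g\bigl(\psi_n(x)-q(x)-v\bigr)^2\le\frac{8(1+2c)^2}{nh^3m^2}=\frac{v^2}4,\qquad\text{whence}\quad E_g\psi_n(x)\ge q(x)+\frac v2 .$$

Let $L=\prod_{j=1}^n g(X_j)/f(X_j)$. Under $f$ its factors are independent, with mean $1$ and variance at most $w^2p(x)$. Hence
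$$EL^2\le e^{nw^2p(x)}\le e^{4\kappa^2p(x)/h}.$$
Since $q\ge\psi_G$, the Cauchy–Schwarz inequality gives, at the point $x$,
$$\Bigl(q-\psi_G+\frac v2\Bigr)^2\le\bigl\{E\bigl(L\,(\psi_n-\psi_G)\bigr)\bigr\}^2\le e^{4\kappa^2p(x)/h}\,E(\psi_n-\psi_G)^2 . \tag{5.2}$$

By Fubini's theorem $\int_Jp(x)\,dx\le h$, so by Jensen's inequality $\int_Je^{-4\kappa^2p(x)/h}\,dx\ge|J|e^{-4\kappa^2/|J|}$. As $uf\ge m^2$ almost everywhere on $J$, (2.1) and (5.2) yield
$$R_n-R(G)\ge m^2|J|\,e^{-4\kappa^2/|J|}\Bigl\{\inf_J(q-\psi_G)+\frac v2\Bigr\}^2 . \tag{5.3}$$
The infimum is nonnegative, and $v^2=\kappa^2b^{-3}n^{-4/(4+3\gamma)}$. □

## 6. Remarks.

Neither of the following remarks is used in the proofs above.

**The exact rate.** Suppose the hypotheses of both theorems hold and $G$ is nondegenerate. The posterior variance $\psi_G'$ is then at least some $\sigma^2>0$ on $[l,l+\varepsilon]$. For $x\in J$ and $t\ge x$,
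$$\int_t^{t+h}\psi_G\ge\int_x^{x+h}\psi_G\ge h\psi_G(x)+\tfrac12\sigma^2h^2 .$$
The proof of Lemma 4.2 therefore gives $q-\psi_G\ge\sigma^2h/2$ on $J$. By (5.3) and (4.2), $R_n-R(G)$ is of exact order $n^{-2\gamma/(4+3\gamma)}$.

**The case $\gamma=0$.** Here $h$ is constant, so the assumption $h_n\downarrow0$ of [10] cannot be met. Theorem 5.1 replaces it by $2h<\varepsilon$. The following example shows that it cannot simply be dropped.

Let $a=0$ and $[\alpha,\beta]=[0,1]$, let $G$ be degenerate at $0$, and fix $h<1$. For $k\ge5$ put
$$S_k=\bigcup_{i=0}^{k-1}\bigl(ih,\,(i+1-i/k)h\bigr],\qquad\eta_k=2^{-7^k},\qquad u(t)=\sum_{k\ge5}\eta_k\,[t\in S_k].$$
The sets $S_k$ increase and cover all but countably many points of $(0,\infty)$; set $u=\eta_5$ at those points. Then $u$ is a positive constant on $(0,h)$, and $f\equiv C(0)$. Since $S_k$ has measure at least $3h$, we have $h\sup(uf)\le\frac13<e^{-c}$. So the constant $h$ also obeys the size restriction in Theorem 4.1 of [10].

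Let $Y_j=(\delta_j(x+h)-\delta_j(x))[X_j\in S_k]$, so that $|Y_j|\le1/\eta_k$. If all the $X_j$ lie in $S_k$, then $\psi_n(x)=0=\psi_G(x)$ unless the average $\bar Y$ is positive. For $x>(k-1)h$ this cannot happen, since then $Y_j\le0$.

Now let $0<x\le(k-1)h$. For $t>0$, $t+h\in S_k$ implies $t\in S_k$. The converse fails on the intervals of length $h/k$ with left endpoints $i(1-1/k)h$, $1\le i\le k$, and $[x,x+h)$ contains one of these. Thus $EY_1\le-C(0)h/k$.

Hoeffding's inequality [6] states that $P(\bar Y-E\bar Y\ge t)\le\exp(-nt^2/(2B^2))$ for $t>0$ and independent $Y_j$ with $|Y_j|\le B$. It follows that
$$R_n-R(G)\le nP(X_1\notin S_k)+\exp\{-\tfrac12n\,(C(0)h\eta_k/k)^2\}.$$
Here $P(X_1\notin S_k)\le C(0)h\sum_{i>k}i\eta_i=O(k\eta_k^7)$. Along $n=\eta_k^{-3}$ we obtain $n(R_n-R(G))\to0$, so (5.1) fails.
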